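# Lipschitz storage functions and exactly dissipative abstractions of control-affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when finite abstractions capture the dissipativity of a smooth control-affine system on compact sets of states and inputs. Suppose first that the system has no bounded Goh extremal on the whole time axis with zero Hamiltonian. We prove that it is dissipative on every compact set if and only if the power generated by its grid abstractions tends to zero with the mesh. In that case the power is at most linear in the mesh, and every compact set carries a Lipschitz storage function. It suffices to test closed trajectories.

If the system has no Goh extremal at all, we construct finite deterministic models that satisfy all of its QSR dissipation inequalities exactly. For sample-and-hold inputs, these models and the system approximately simulate each other, up to a small enlargement of the compact set. Both assumptions hold for an open and dense set of systems with two or more inputs. For an open set of single-input systems, no finite two-sided model of small precision exists. Under the second assumption, we also show that symbolic synthesis for dissipativity together with an ω-regular specification is complete, up to arbitrarily small margins and generated power.

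**Keywords.** Dissipativity, passivity, storage function, abstraction, simulation, Goh condition

## 1. Introduction

A controller implemented in software is often designed on a finite model of the plant, because safety and temporal logic specifications then become problems on graphs. Stability of interconnections is more naturally handled by dissipativity [21], which compares the change of a storage function with the energy supplied. To use both tools, one needs to know whether finite models determine the dissipativity of a plant, and whether they can preserve it.

Agarwal, Sajja, Antsaklis and Gupta [1] studied these questions using approximate input-output simulation [19], in which related systems may receive slightly different inputs. They showed that the grid abstraction of [22] is quasi-dissipative if the plant has a Lipschitz storage function and a finite gain from the input to the output rate. The dissipativity matrices deteriorate, and the bound allows quantization to generate energy at a constant rate. This leaves open when a Lipschitz storage function exists and whether the generated energy can be avoided. They also proposed, as future work, the design of symbolic controllers that passivate a plant while enforcing safety and reachability.

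The main obstacle is that a grid abstraction may have behaviors that the plant does not have. The usual way to exclude them is incremental stability [12], and stabilizability gives one-sided relations [18]. Liu proved completeness relative to a plant perturbed in every state direction [9], and also under local controllability around a given trajectory [10]. Complete pairs of abstractions were recently obtained for monotone systems [16].

There is a parallel difficulty with storage functions. The classical passage from closed trajectories to a storage function uses reachability [8, 20]. Continuity of storage functions follows from local reachability conditions [13], but there is a gap between continuous and Lipschitz ones [14]. For unbounded inputs and convex coercive costs, Agrachev and Lee [3] obtained continuous weak KAM solutions when brackets of length at most three span the tangent space. For hyperbolic flows without inputs, the analogues of storage functions are the sub-actions of [11, 17].

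Our starting point is that the input tolerance in [1, 19] can be spent on removing quantization errors. Under suitable conditions, a state error of size $\delta$ can be absorbed by an input change of order $\sqrt\delta$, while the supplied energy changes only by order $\delta$. For smooth control-affine systems this gives the following results.

1. Suppose that there is no bounded Goh extremal on $\mathbb R$ with zero Hamiltonian (Assumption 2.1). Then nonnegative supply on closed trajectories, dissipativity on compact sets, existence of Lipschitz storage functions on compact sets, and vanishing of the power generated by grid abstractions are all equivalent (Theorem 3.2). Neither stability nor reachability is assumed.
2. Suppose that there is no Goh extremal at all (Assumption 2.2). Then, on each compact set and for sample-and-hold inputs, there are finite deterministic two-sided models of any small precision $\epsilon$, with $O(\epsilon^{-2n})$ states. They keep the matrices $Q,S,R$ and the storage function, and generate no energy (Theorem 3.4).
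3. Both assumptions hold on an open and dense set of systems with at least two inputs (Theorem 3.5). Two-sided finite models fail to exist on an open set of single-input systems (Proposition 3.6).

In the second part of the paper we address the synthesis problem of [1] under Assumption 2.2. If some sampled controller achieves dissipativity and an ω-regular specification with a margin, then a finite game yields a finite-state controller that achieves the specification with arbitrarily small generated power (Theorem 5.1).

Several ingredients are known. Second-order openness when the Goh condition fails is classical [4], and its link with Lipschitz optimal costs is due to Agrachev and Lee [2]. We need a version that is uniform over trajectories and uses uniformly small input changes. Chitour, Jean and Trélat [6] proved that generic systems with $2\le m<n$ have no nonconstant Goh trajectories. We give a separate proof, since constant ones must be excluded too. The compactness argument for bounded covectors follows Sacker and Sell [15], and penalized broken trajectories are used for hyperbolic flows in [17].

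Section 2 gives the definitions and Section 3 the main results. Section 4 contains examples, Section 5 treats feedback composition, and Section 6 concludes. Proofs are in the Appendix.

| Notation | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm |
| $\lVert\cdot\rVert$ | essential supremum norm of a signal |
| $K^r$ | closed $r$-neighborhood of a set $K$ |
| $[f,g]$ | Lie bracket $Dg\,f-Df\,g$ |
| $\eta$-net of $K$ | finite subset of $K$ that comes within $\eta$ of every point of $K$ |

## 2. Preliminaries

### 2.1. System description

Let $X\subseteq\mathbb R^n$ be open and let $U\subseteq\mathbb R^m$ be open and convex. We consider

$$
\Sigma:\qquad \dot x=F(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad y=h(x,u),
$$

where $f_0,\dots,f_m$ and $h$ are $C^\infty$.

A *window* is a set $W=K\times U_0$ with $K\subset X$ compact and $U_0\subset U$ compact and convex. For small $r$, the set $W^r=K^r\times U_0^r$ is again a window. A *trajectory* $\gamma=(x,u)$ is a solution with measurable input that lies in some window. It is *closed* if it is defined on a compact interval and its initial and final states agree.

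An *extremal* is a trajectory together with a nonzero row vector $p(t)$ that solves the adjoint equation $\dot p=-p\,D_xF(x,u)$. It is a *Goh extremal* if

$$
H_i:=p\,f_i(x)=0,\qquad H_{ij}:=p\,[f_i,f_j](x)=0\qquad(1\le i,j\le m)
$$

at all times. Thus $p$ measures a direction in which neither the inputs nor their commutators act.

**Assumption 2.1.** There is no Goh extremal defined on all of $\mathbb R$ and lying in a window for which $p$ is bounded and $p\,f_0(x)\equiv0$.

**Assumption 2.2.** There is no Goh extremal on any interval of positive length.

Assumption 2.2 implies Assumption 2.1. Neither involves the output or the supply rate.

Fix a sampling period $\tau>0$. A *segment* is a trajectory on $[0,\tau]$. We write $\mathcal U_N$ for the inputs on $[0,\tau]$ that are constant on each of $N$ equal subintervals.

A *transition system* has a state set $X_q$ and transitions $q\to q'$, each labeled by an input signal and an output signal on $[0,\tau]$. It is *finite* if it has finitely many states and transitions. It is *deterministic* if the state and the input determine the transition. Unlike [1], we keep the signals between sampling instants, so that the supplied energy is an exact integral.

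**Definition 2.3.** A *grid abstraction* $T_\eta$ on a window $W=K\times U_0$ has an $\eta$-net of $K$ as its state set. It has a transition $q\to q'$ with label $(u,y)$ whenever a segment in $W$ with these signals starts within $\eta$ of $q$ and ends within $\eta$ of $q'$.

The net may be finer than $\eta$. The definition therefore covers transition radii that are a fixed multiple of the mesh, as in [1, 22].

### 2.2. System relations

**Definition 2.4.** A transition system $T$ is an *$\epsilon$-model* of $\Sigma$ on $W$ for the inputs $\mathcal U_N$ if there is a relation $\mathcal R\subseteq K\times X_q$, relating every $x\in K$ to some state, such that for every $(x,q)\in\mathcal R$:

1. each segment in $W$ from $x$ with input in $\mathcal U_N$ is matched by a transition from $q$;
2. each transition from $q$ is matched by a segment in $W^\epsilon$ from $x$ with input in $\mathcal U_N$.

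Here *matched* means that the final states are related, and that the input signals and the output signals differ by at most $\epsilon$ in $\lVert\cdot\rVert$.

These are the $(\epsilon,\epsilon)$-approximate input-output simulations of [1], in both directions and through one relation. The plant may use the margin $W^\epsilon$ when it follows the model.

### 2.3. Dissipativity

A *supply rate* is a smooth function $s(x,u)$. The supply along a trajectory is $J(\gamma)=\int s(x,u)\,dt$. The QSR supply rates are

$$
s=y^TQy+2y^TSu+u^TRu,
$$

and passivity corresponds to $s=u^Ty$. A transition that comes from a segment carries the supply $J$ of that segment. For QSR supply rates, $J$ depends only on the label.

**Definition 2.5.** The system $\Sigma$ is *dissipative on $W$* if there is a storage function $V:K\to[0,\infty)$ such that

$$
V(x(t_1))-V(x(t_0))\le J(\gamma)
$$

for every trajectory $\gamma$ in $W$ on any interval $[t_0,t_1]$. It is *cyclo-dissipative* if $J(\gamma)\ge0$ for every closed trajectory.

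**Definition 2.6.** The *power generated* by a transition system with finitely many states is the least $\beta\ge0$ for which some $V:X_q\to[0,\infty)$ satisfies

$$
V(q')-V(q)\le J+\beta\tau
$$

on all transitions. The transition system is *dissipative* if $\beta=0$. We write $\beta_\eta$ for the power generated by $T_\eta$.

Up to sign and scaling, $\beta$ is the quasi-dissipativity constant of [1]. It is determined by the minimum mean supply over the cycles of a finite graph.

## 3. Dissipativity of systems and their abstractions

We first recover the dissipativity of a system from its grid abstractions. We then construct abstractions that preserve dissipativity exactly, and finally determine how often the assumptions hold.

### 3.1. Dissipativity of a system from its abstractions

The following closing property has an error proportional to the sum of the gaps, however long the chain is.

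**Proposition 3.1.** Let Assumption 2.1 hold, and fix a window $W$ and a supply rate. There are $\Theta,\delta,C>0$ with the following property. Let $\gamma_1,\dots,\gamma_k$ be trajectories in $W$ on $[0,\Theta]$, with gaps

$$
d_j=|x_j(\Theta)-x_{j+1}(0)|\le\delta,\qquad x_{k+1}:=x_1 .
$$

Then $\Sigma$ has a closed trajectory $\gamma$ with

$$
\Big|J(\gamma)-\sum_jJ(\gamma_j)\Big|\le C\sum_jd_j .
$$

*Proof.* See Appendix.

**Theorem 3.2.** Let $\Sigma$ satisfy Assumption 2.1. For every supply rate and every $\tau>0$, the following are equivalent.

- (a) $\Sigma$ is cyclo-dissipative.
- (b) $\Sigma$ is dissipative on every window.
- (c) $\Sigma$ is dissipative on every window with a Lipschitz storage function.
- (d) On every window, $\beta_\eta=O(\eta)$ as $\eta\to0$.
- (e) On every window, $\beta_\eta\to0$ as $\eta\to0$.

*Proof.* See Appendix.

In particular, under Assumption 2.1 the Lipschitz hypothesis of [1] is automatic on windows. Any storage function, even a discontinuous one, can be replaced there by a Lipschitz one for the same supply rate.

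### 3.2. Exactly dissipative abstractions

Under the stronger assumption, an error can be removed within one sampling period.

**Proposition 3.3.** Let Assumption 2.2 hold. Fix $\tau$, a window $W$, and a smooth function $s$, possibly vector valued. There are $C,\delta_0,N_0$ with the following property. If $\gamma=(x,u)$ is a segment in $W$ and

$$
\delta:=|a-x(0)|+|b-x(\tau)|\le\delta_0,
$$

then there is a segment $\tilde\gamma=(\tilde x,\tilde u)$ from $a$ to $b$ with

$$
\|\tilde x-x\|+\|\tilde u-u\|\le C\sqrt\delta,\qquad |J(\tilde\gamma)-J(\gamma)|\le C\delta .
$$

If $u\in\mathcal U_N$ with $N\ge N_0$, then $\tilde u$ can be chosen in $\mathcal U_N$.

*Proof.* See Appendix.

We can therefore steer the state onto the grid instead of rounding it.

**Theorem 3.4.** Let $\Sigma$ satisfy Assumption 2.2, and fix $\tau$ and a window $W$. There are $C,\epsilon_0,N_0$ such that, for all $N\ge N_0$ and $0<\epsilon\le\epsilon_0$, there is a finite deterministic transition system $T^{\rm ex}$ with at most $C\epsilon^{-2n}$ states and the following properties.

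1. $T^{\rm ex}$ is an $\epsilon$-model of $\Sigma$ on $W$ for the inputs $\mathcal U_N$.
2. Its states are points of $K$, and each of its transitions is a segment of $\Sigma$ in $W^\epsilon$.
3. If $\Sigma$ is QSR dissipative on $W^\epsilon$, then $T^{\rm ex}$ is dissipative with the same matrices and the same storage function.

The model does not depend on $Q,S,R$. Conversely, if these models are dissipative with given matrices for all windows and all admissible $N$ and $\epsilon$, then (a)–(e) of Theorem 3.2 hold with those matrices.

*Proof.* See Appendix.

### 3.3. The number of inputs

**Theorem 3.5.** Let $m\ge2$. Assumption 2.2 holds for an open and dense set of tuples $(f_0,\dots,f_m)$ in the Whitney $C^\infty$ topology. For each $d\ge2n+1$, it also holds for almost every tuple of polynomial vector fields of degree at most $d$. For all these systems, Theorems 3.2 and 3.4 apply with every output map.

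*Proof.* See Appendix.

**Proposition 3.6.** Let $m=1$, $n\ge2$, $X=\mathbb R^n$, $U=\mathbb R$ and $y=x$. There are a window $W$, a number $\epsilon>0$, and a nonempty open set of pairs $(f_0,f_1)$ for which $\Sigma$ has no finite $\epsilon$-model on $W$, whatever $\tau$ and $N$ are.

*Proof.* See Appendix.

**Remark 3.7.**

1. Assumption 2.1 also holds in familiar cases, with any number of inputs. Let $\Phi$ be the transition matrix of the variational equation. Since $p(0)=p(t)\Phi(t,0)$, a bounded covector annihilates every vector that decays in forward or backward time. This covers contracting systems, and flows without inputs whose bounded orbits lie in a hyperbolic set. The assumption also holds for linear systems with no uncontrollable eigenvalue on the imaginary axis.
2. Let $\beta^*$ be the least $\beta\ge0$ for which $\Sigma$ is cyclo-dissipative with supply rate $s+\beta$, and suppose that it is finite. Under Assumption 2.1, Theorem 3.2 applied to $s+\beta^*$ gives $\beta_\eta\le\beta^*+O(\eta)$ on every window.
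3. The rate in (d) is optimal. Take the passive system $\dot x=u$, $y=x$ on $[0,1]\times[-1,1]$. For a net point $q$ near $1$, the segment from $q$ to $q-\eta$ gives a loop of $T_\eta$ with supply at most $-\eta/2$ when $\eta$ is small.
4. An approximate simulation of fixed precision does not by itself transfer exact dissipativity. The map $y=u+\epsilon$ is within $\epsilon$ of the strictly passive map $y=u$, but it is not passive. The transfer from abstraction to plant in [1] should therefore be read as quasi-dissipativity. We do not use it.
5. The correction in Proposition 3.3 depends on the whole input label of the current period. Also, Theorem 3.5 perturbs the input vector fields, and makes no claim within classes where these fields are required to commute.

## 4. Examples

**Example 1.** Consider

$$
\dot x_1=-x_1+u,\qquad \dot x_2=\lambda x_2+x_1^2,\qquad y=x_2,\qquad s=uy .
$$

Along a Goh extremal, $p_1=0$ and $\dot p_2=-\lambda p_2$. If $\lambda\ne0$, the covector is unbounded on $\mathbb R$, so Theorem 3.2 applies. If $\lambda=0$, the equilibria $(0,c)$ with $p=(0,1)$ violate Assumption 2.1. We show that the conclusion of the theorem then fails as well.

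Let $\lambda=0$. Closed trajectories have $x_1\equiv0$ and $u\equiv0$, so (a) holds. On any window and for any $M\ge1$,

$$
s=\tfrac{d}{dt}(x_1x_2)+x_1x_2-x_1^3\ \ge\ \tfrac{d}{dt}(x_1x_2-Mx_2)-C/M .
$$

Hence $\beta_\eta=O(1/M+M\eta)$. Taking $M=\eta^{-1/2}$ shows that (e) holds.

However, (b) fails. Starting from $(0,1)$, the input $u\equiv-a$ with $0<a\le1$ keeps the state in $[-1,1]\times[1,2]$ for time $a^{-2}$. Its supply is at most $-1/a$, so no finite value of $V(0,1)$ is possible.

**Example 2.** On $\mathbb R^3$ let

$$
V=\tfrac12(x_1^2+x_2^2)+\tfrac14(x_3^2-1)^2,\qquad f_0=-\nabla V,\qquad f_1=(1,0,-x_2)^T,\qquad f_2=(0,1,x_1)^T,
$$

and let $y_i=DV\,f_i$. This system is passive with storage function $V$. It is bistable, hence not incrementally stable, and its linearization at the origin has an unstable uncontrollable mode.

Since $[f_1,f_2]=(0,0,2)^T$, the fields $f_1,f_2,[f_1,f_2]$ span $\mathbb R^3$, and Assumption 2.2 holds. Theorem 3.4 gives finite deterministic models that are exactly passive with the same $V$.

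The square root in Proposition 3.3 cannot be improved here. From the origin, $|(x_1,x_2)|\le\tau\|u\|$ on $[0,\tau]$, so Gronwall's inequality gives $|x_3(\tau)|\le C\|u\|^2$.

## 5. Dissipativity of feedback composition with a finite-state controller

Consider a plant with finitely many modes, each a system as in Section 2.1 on the same $X\times U$, with its own supply rate. The environment chooses the port input $u$. A *controller* chooses the mode at each time $k\tau$, as a function of the past trajectory.

Let $\Lambda$ map $X$ to a finite alphabet, and let $\Psi$ be an ω-regular language over this alphabet. A sequence $(x_k)$ *satisfies $\Psi$ with margin $r$* if $(\Lambda(x_k'))\in\Psi$ whenever $|x_k'-x_k|\le r$ for all $k$. Safety, reachability and linear temporal logic specifications have this form.

**Theorem 5.1.** Let every mode satisfy Assumption 2.2. Let $W=K\times U_0$ and $W^r$ be windows, with $r>0$, and let $x_0\in K$. Suppose that some controller, with any amount of memory, achieves the following from $x_0$ for all inputs with values in $U_0^r$:

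- the state stays in $K$;
- the samples $x(k\tau)$ satisfy $\Psi$ with margin $r$;
- $\int_0^ts\,dt\ge-B$ for all $t$, where $B$ is a constant.

Then there is $C$ such that, for every sufficiently small $\eta$, solving a finite energy parity game yields a finite-state controller that reads only $\Lambda(x(k\tau))$ and the nearest point of an $\eta$-net. From $x_0$, and for all inputs with values in $U_0$, it keeps the state in $K^r$, enforces $\Psi$, and guarantees

$$
\int_{t_0}^{t_1}s\,dt\ \ge\ -B_\eta-C\eta\,(t_1-t_0)\qquad(0\le t_0\le t_1)
$$

for a constant $B_\eta$.

*Proof.* See Appendix.

The hypothesis concerns the plant itself with a slightly larger range of port inputs. Unlike the robust completeness of [9], it adds no disturbance to the state equation. For $s=u^Ty$, the theorem applies to the passivation problem proposed in [1].

## 6. Conclusion

For a generic smooth control-affine system with at least two inputs, dissipativity on compact sets is determined by finite abstractions and is certified by Lipschitz storage functions. Suitable finite models preserve it exactly. The first two conclusions need only Assumption 2.1.

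We have not determined whether the equivalences of Theorem 3.2 are generic for single-input systems, or whether the exponent $2n$ in Theorem 3.4 is optimal. Our storage functions depend on the window, and we do not claim a single locally Lipschitz storage function on all of $X$.

## Appendix

We use the following compactness fact several times. A sequence of extremals in a fixed window, with $|p|=1$ at a fixed time, has a subsequence along which $(x,p)$ converges locally uniformly and $u$ converges weak-$*$. The limit is an extremal in the same window, because the equations are affine in $u$ and $U_0$ is convex.

### A correction lemma

For a trajectory $\gamma=(x,u)$ on $[0,\Theta]$, let $\Phi$ be the transition matrix of $A(t)=D_xF(x(t),u(t))$. Let $Z(\gamma)$ be the convex hull of the *generators*

$$
\pm\Phi(\Theta,t)f_i(x(t)),\qquad \pm\Phi(\Theta,t)[f_i,f_j](x(t))\qquad(0\le t\le\Theta,\ 1\le i,j\le m).
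$$

This set is compact. Every solution $p$ of the adjoint equation satisfies

$$
\max_{z\in Z(\gamma)}p(\Theta)z=H(p):=\max_{t,i,j}\max\{|H_i(t)|,|H_{ij}(t)|\}. \tag{1}
$$

**Lemma A.1.** Fix a window $W$, numbers $\Theta,\theta>0$, and a smooth $s$ with values in $\mathbb R^\nu$. There are $C,\sigma_0,N_0$ with the following property. For every trajectory $\gamma$ in $W$ on $[0,\Theta]$, every $0\le\sigma\le\sigma_0$ and every $z\in\sigma Z(\gamma)$, there is $v$ such that the trajectory $\tilde\gamma$ from $x(0)$ with input $u+v$ satisfies

$$
\|v\|\le C\sqrt\sigma,\qquad |\tilde x(\Theta)-x(\Theta)-z|\le\theta\sigma,\qquad |J(\tilde\gamma)-J(\gamma)|\le C\sigma .
$$

For any $N\ge N_0$, the function $v$ can be chosen constant on each of $N$ equal subintervals.

*Proof.* Let $\ell>0$ be small. Constants in $O(\cdot)$ are uniform over the trajectories in a slightly larger window and do not depend on $\ell$. Constants in $O_\ell(\cdot)$ may also depend on a lower bound for $\ell$.

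We first treat $z=\sigma g$, where $g$ is a generator at time $t_0$. We claim that there is $v$ with

$$
\|v\|=O_\ell(\sqrt\sigma),\qquad \tilde x(\Theta)-x(\Theta)=\sigma g+O(\ell\sigma)+O_\ell(\sigma^{3/2}),\qquad J(\tilde\gamma)-J(\gamma)=O_\ell(\sigma). \tag{2}
$$

If $g=\pm\Phi(\Theta,t_0)f_i$, take $v=\pm(\sigma/\ell)e_i$ on an interval of length $\ell$ containing $t_0$, and $v=0$ elsewhere. Then (2) follows from the first variation, since $\Phi(\Theta,t)f_i(x(t))$ is Lipschitz in $t$.

Otherwise, after exchanging $i$ and $j$ if necessary, $g=\Phi(\Theta,t_0)[f_i,f_j]$, and we may assume $i\ne j$. Choose an interval $I\ni t_0$ made of $n+\nu+1$ blocks of length $4\ell$. On the four quarters of block $b$, let $a(t)$ take the values

$$
c_be_i,\quad c_be_j,\quad -c_be_i,\quad -c_be_j,
$$

where $\sum_bc_b^2=1$. Put $a=0$ outside $I$. The solution with input $u+\varepsilon a$ is $x+\varepsilon\xi+\varepsilon^2\zeta+O(\varepsilon^3)$, where $\xi(0)=\zeta(0)=0$ and

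$$
\dot\xi=A\xi+\sum_ka_kf_k,\qquad \dot\zeta=A\zeta+\tfrac12D_x^2F(\xi,\xi)+\sum_ka_kDf_k\,\xi .
$$

The vector $\xi(\Theta)$ and the first variation of $J$ are linear in $c$ and have $n+\nu$ components in total. We choose the unit vector $c$ so that both vanish. Then $J$ changes by $O(\varepsilon^2)$.

The function $\alpha(t)=\int_0^ta$ is $O(\ell)$ and vanishes outside $I$. The difference $\xi-\sum_k\alpha_kf_k(x)$ solves the variational equation with forcing $\sum_k\alpha_k(Af_k-Df_k\,\dot x)$, so it is $O(\ell^2)$. Hence the term $D_x^2F(\xi,\xi)$ contributes $O(\ell^3)$ to $\zeta(\Theta)$. Freezing the remaining coefficients at $t_0$ gives

$$
\zeta(\Theta)=\Phi(\Theta,t_0)\sum_{k,l}(Df_k\,f_l)(x(t_0))\int a_k\alpha_l\,dt+O(\ell^3)=\ell^2g+O(\ell^3),
$$

because $\int a_j\alpha_i=\ell^2=-\int a_i\alpha_j$ and the other integrals vanish. Taking $\varepsilon=\sqrt\sigma/\ell$ proves (2).

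For general $z$, Carathéodory's theorem gives $z=\sum_{k=0}^n\sigma_kg_k$ with generators $g_k$, $\sigma_k\ge0$ and $\sum_k\sigma_k=\sigma$. Apply (2) successively, each time to the current trajectory. The trajectory, and hence each generator, moves by $O_\ell(\sqrt\sigma)$. The total endpoint error is therefore $O(\ell\sigma)+O_\ell(\sigma^{3/2})$.

Choose $\ell_0$, and then $\sigma_0$, so that this error is at most $\theta\sigma$ for all $\ell\in[\ell_0/2,\ell_0]$. If $N\ge2\Theta/\ell_0$, we can take $\ell$ and all switching times to be multiples of $\Theta/N$. ∎

### Proof of Proposition 3.1

We first allow changes of speed. Consider the driftless system

$$
\hat\Sigma:\quad \dot x=\sum_{i=0}^mw_if_i(x),\qquad w=w_0\,(1,u),\quad w_0>0,\ u\in U,
$$

with supply rate $w_0s(x,u)$. Its input set is open and convex, and the trajectories of $\Sigma$ are those with $w_0=1$.

The time change $dt'=w_0\,dt$ turns a trajectory of $\hat\Sigma$ into a trajectory of $\Sigma$ with the same supply. It turns a Goh extremal of $\hat\Sigma$ into a Goh extremal of $\Sigma$ with $pf_0=0$. By Assumption 2.1, $\hat\Sigma$ has no Goh extremal on $\mathbb R$ that lies in a window and has bounded $p$.

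From now on we work with $\hat\Sigma$, so that $Z$ and $H$ involve the indices $0,\dots,m$. We regard $W$ as a window of $\hat\Sigma$ and fix $r>0$ such that $W^{2r}$ is a window.

**An estimate for covectors.** There are $t_*,M>0$ such that, along every trajectory in $W^{2r}$ on $[-t_*,t_*]$, every adjoint solution satisfies

$$
|p(0)|\le\tfrac18\big(|p(-t_*)|+|p(t_*)|\big)+M\,H(p). \tag{3}
$$

Suppose not. Fixing $t_*=k$ and letting $M\to\infty$, we obtain by compactness a Goh extremal on $[-k,k]$ with $|p(0)|=1$ and $|p(\pm k)|\le8$. Let $\mu_k$ be the maximum of $|p|$, attained at $t_k$.

If $\mu_k$ has a bounded subsequence, a limit is a Goh extremal on $\mathbb R$ with bounded covector. If $\mu_k\to\infty$, the inequality $|\dot p|\le C|p|$ forces $k-|t_k|\to\infty$. Shifting time by $t_k$ and dividing $p$ by $\mu_k$ again gives such an extremal in the limit. Both cases are excluded, so (3) holds.

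**Removing one jump.** Let $x_-$ on $[-t_*,0]$ and $x_+$ on $[0,t_*]$ be trajectories in $W^r$, with combined input $w$. Put $e=x_+(0)-x_-(0)$ and $d=|e|$. We claim that, for small $d$, there is a single trajectory on $[-t_*,t_*]$ with these properties:

- its endpoints are within $d/4$ of $x_-(-t_*)$ and $x_+(t_*)$;
- its state and input differ from the given ones by $O(\sqrt d)$;
- its supply differs from theirs by $O(d)$.

Continue $x_-$ with the input $w$ to a trajectory $\gamma=(x,w)$ on $[-t_*,t_*]$. For small $d$ it lies in $W^{2r}$, its supply differs from the given one by $O(d)$, and

$$
x_+(t_*)=x(t_*)+\Phi(t_*,0)e+O(d^2).
$$

For every adjoint solution, $p(t_*)\Phi(t_*,0)e\le d\,|p(0)|$. By (1), $d$ times the right side of (3) is the support function, evaluated at $p(t_*)$, of a sum of three compact convex sets. The separation theorem therefore gives

$$
\Phi(t_*,0)e=\Phi(t_*,-t_*)a+b+z,\qquad |a|,|b|\le d/8,\quad z\in Md\,Z(\gamma).
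$$

Take $v$ from Lemma A.1 with $\sigma=Md$ and $\theta=1/(16M)$. Start at $x(-t_*)+a$ and apply $w+v$. The shift $a$ changes the supply by $O(d)$ and the final state by $\Phi(t_*,-t_*)a+O(d^{3/2})$. The final state is thus within

$$
d/8+d/16+O(d^{3/2})\le d/4
$$

of $x_+(t_*)$. This proves the claim.

**Iteration.** Put $\Theta=2t_*$, and regard the chain as a periodic curve with jumps at the multiples of $\Theta$. Apply the claim on the interval of length $\Theta$ centered at each jump. The result is another closed chain of $k$ trajectories of duration $\Theta$, with gaps at most $(d_j+d_{j+1})/4$. Both the largest gap and the sum of the gaps are at least halved.

Repeat this operation. Round $i$ changes states and inputs uniformly by $O(2^{-i/2}\sqrt\delta)$, and the total supply by $O(2^{-i}\sum_jd_j)$. For small $\delta$, all chains therefore stay in $W^r$ and converge uniformly. The gaps tend to zero, so the limit is a closed trajectory of $\hat\Sigma$ with the required supply. The time change gives one of $\Sigma$. ∎

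### Proof of Theorem 3.2

The implications (c)⇒(b)⇒(a) and (d)⇒(e) are immediate. Restricting an $L$-Lipschitz storage function to the net gives $\beta_\eta\le2L\eta/\tau$, so (c)⇒(d). A closed trajectory, repeated forever, gives an infinite path of $T_\eta$ with the same supply. Its mean supply is therefore at least $-\beta_\eta$, so (e)⇒(a).

It remains to prove (a)⇒(c). Fix $W=K\times U_0$ and a larger window $W'=K^r\times U_0$. Take $\Theta,\delta,C$ from Proposition 3.1 for $W'$, and put $\bar s=\Theta\max_{W'}|s|$.

**Chains with small gaps.** There is $B$ such that all trajectories $\gamma_1,\dots,\gamma_k$ in $W'$ of duration $\Theta$, with consecutive gaps $d_1,\dots,d_{k-1}\le\delta/2$, satisfy

$$
\sum_jJ(\gamma_j)+C\sum_jd_j\ge-B. \tag{4}
$$

To see this, partition $K^r$ into $M$ sets of diameter at most $\delta/2$. Let $j$ be the last index for which $\gamma_j$ starts in the same set as $\gamma_1$. If $j>1$, then $\gamma_1,\dots,\gamma_{j-1}$ form a closed chain whose last gap is at most $d_{j-1}+\delta/2\le\delta$. Proposition 3.1 and (a) give

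$$
\sum_{i<j}\big(J(\gamma_i)+Cd_i\big)\ge-C\delta/2 .
$$

Also $J(\gamma_j)\ge-\bar s$. Repeat the argument from $\gamma_{j+1}$. No set of the partition is used twice, so (4) holds with $B=M(C\delta/2+\bar s)$.

**Arbitrary jumps.** A *broken trajectory* is a finite succession of trajectories in $W$ of arbitrary durations, possibly zero. Let $J$ be its total supply and $D$ the sum of the lengths of its jumps.

Divide its time interval into blocks of length $\Theta$ and a shorter remainder. Let $z_k$ be the state after all jumps at time $k\Theta$, and let $D_k$ be the sum of the jumps in $(k\Theta,(k+1)\Theta]$.

By Gronwall's inequality there are $C_0,\delta_1>0$ with the following property. If $D_k\le\delta_1$, the unbroken trajectory from $z_k$ with the same input stays in $K^r$, ends within $C_0D_k\le\delta/2$ of $z_{k+1}$, and has supply within $C_0D_k$ of that of the block. Call such a block *light*. By (4), a run of consecutive light blocks has supply at least $-B-C_0(1+C)\sum D_k$.

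At most $D/\delta_1$ blocks are not light, so there are at most $1+D/\delta_1$ maximal runs. Each block that is not light has supply at least $-\bar s$, and so does the remainder. Hence

$$
J+LD\ge-(B+\bar s),\qquad L:=C_0(1+C)+(B+\bar s)/\delta_1 .
$$

**The storage function.** For $x\in K$, let $V(x)$ be the supremum of $-J-LD$ over all broken trajectories that start at $x$. Then $0\le V\le B+\bar s$.

Placing a jump in front of a broken trajectory gives $V(x)\ge V(x')-L|x-x'|$, so $V$ is $L$-Lipschitz. Placing a trajectory $\gamma$ in front gives $V(x(t_0))\ge V(x(t_1))-J(\gamma)$, which is the dissipation inequality. ∎

### Proof of Proposition 3.3

Fix a window $W^r$. By compactness and Assumption 2.2, there is $M$ such that $|p(\tau)|\le M\,H(p)$ along all segments in $W^r$. By (1), $MZ(\gamma')$ contains the unit ball for every such segment $\gamma'$.

Start at $a$ with the input $u$. This changes the state and the supply by $O(\delta)$, and leaves a difference $e_0=O(\delta)$ between $b$ and the final state. Given a difference $e_k$, apply Lemma A.1 on $W^r$ with

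$$
z=e_k,\qquad \sigma=M|e_k|,\qquad \theta=1/(2M).
$$

Then $|e_{k+1}|\le|e_k|/2$. The input and the state change by $O(|e_k|^{1/2})$, and the supply changes by $O(|e_k|)$.

These changes sum to $O(\sqrt\delta)$ and $O(\delta)$, respectively. For small $\delta_0$, all iterates stay in $W^r$ and converge uniformly to the required segment. If $u\in\mathcal U_N$, all corrections can be taken constant on the same subintervals, so $\tilde u\in\mathcal U_N$. ∎

### Proof of Theorem 3.4

Apply Proposition 3.3 with $s$ equal to the vector of all quadratic monomials in $(u,y)$. Its supply estimate then holds for all QSR supply rates at once.

Put $\eta=c\epsilon^2$, where $c>0$ is small. Let $X_q$ be an $\eta/2$-net of $K$ with $O(\eta^{-n})$ points. Let $\mathcal V$ be an $\eta$-net, in $\|\cdot\|$, of the inputs in $\mathcal U_N$ with values in $U_0$.

A segment in $W$ with input in $\mathcal U_N$ *fits* a triple $(q,\hat u,q')\in X_q\times\mathcal V\times X_q$ if its initial state, input and final state are within $\eta$ of $q$, $\hat u$ and $q'$. For each triple that some segment fits, choose one such segment, called its witness. Use Proposition 3.3 to turn the witness into a segment from $q$ to $q'$.

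These finitely many segments are the transitions of $T^{\rm ex}$. The system is deterministic by uniqueness of solutions.

By Gronwall's inequality, two segments that fit the same triple differ by $O(\eta)$ in state, input, output and supply. Consequently:

> (F) The transition of a triple differs from every segment that fits the triple by $O(\sqrt\eta)$ in state, input and output, and by $O(\eta)$ in supply. The constants do not depend on $N$.

Let $\mathcal R=\{(x,q)\in K\times X_q:|x-q|\le\eta\}$, and take $(x,q)\in\mathcal R$. Every segment in $W$ from $x$ with input in $\mathcal U_N$ fits some triple $(q,\hat u,q')$, so (F) gives condition 1 of Definition 2.4.

For condition 2, take a transition $q\to q'$. Its witness starts within $2\eta$ of $x$. Proposition 3.3 turns the witness into a segment from $x$ to $q'$ that is within $O(\sqrt\eta)$ of the transition, and $(q',q')\in\mathcal R$.

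For small $c$, all these errors are at most $\epsilon$. This proves statements 1 and 2, and statement 3 follows from statement 2.

For the converse, suppose that a closed trajectory has negative supply. Extend it periodically, and let $-\kappa<0$ be its mean supply per sampling period. Choose a window $W$ that contains a neighborhood of it. Take $\eta$ so small that the supply error in (F) is less than $\kappa/3$.

The shifts of the periodic input form a compact subset of $L^1(0,\tau)$. Averaging over $N$ equal subintervals therefore approximates them uniformly in $L^1$ as $N\to\infty$. In each period, start from $x(k\tau)$ and apply the averaged input. For large $N$, the resulting segment lies in $W$, ends within $\eta/2$ of $x((k+1)\tau)$, and changes the supply by less than $\kappa/3$.

The net points nearest to the samples $x(k\tau)$ then form an infinite path of $T^{\rm ex}$ with mean supply at most $-\kappa/3$. A finite dissipative system has no such path. Hence dissipativity of all the models implies (a), and Theorem 3.2 applies. ∎

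### Proof of Theorem 3.5

We use the following consequence of Thom's transversality theorem [7]. If a semialgebraic set of jets has codimension greater than $n$, then the tuples whose jets avoid its closure at every point form an open and dense set.

The same avoidance holds for almost every polynomial tuple whose degree bound is at least the order of the jets. Indeed, evaluation of the jet at a point is then linear and onto. The pairs consisting of a point and a tuple with a bad jet have codimension greater than $n$, so their projection to the tuples is a null set.

If $n=1$, it suffices to exclude common zeros of $f_1$ and $f_2$. Let $n\ge2$. The $n\times(m+1)$ matrices of rank at most one have codimension $(n-1)m\ge n$. By transversality, or by the same dimension count for polynomials, we may assume that

$$
\Delta=\{x:\operatorname{rank}(f_0,\dots,f_m)(x)\le1\}
$$

is discrete. It remains to show that a Goh extremal forces the jet of order $2n+1$ at some point into a fixed semialgebraic set of codimension greater than $n$.

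**Nonconstant extremals: reduction to a smooth input.** Write $z=(x,p)$ and $\mathcal X_j=(f_j,-pDf_j)$, so that $\dot z=\mathcal X_0+\sum_ju_j\mathcal X_j$. Let $\mathcal A$ be the smallest ring of functions of $z$ that contains $1$, the $H_i$ and the $H_{ij}$, and is closed under the derivations $\mathcal X_0,\dots,\mathcal X_m$. It is countable.

The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. We can therefore choose a time, with values $z_0=(x_0,p_0)$ and $u^0$, such that $F(x_0,u^0)\ne0$, $x_0\notin\Delta$, and

$$
\Big(\mathcal X_0g+\sum_ju_j^0\mathcal X_jg\Big)(z_0)=0\quad\text{for all }g\in\mathcal I:=\{g\in\mathcal A:g(z_0)=0\}. \tag{5}
$$

Let $\rho$ be the rank of the matrix with entries $\mathcal X_jg(z_0)$, whose rows are indexed by $g\in\mathcal I$ and columns by $1\le j\le m$. Choose rows $g_1,\dots,g_\rho$ and a set $E$ of columns whose minor $\mathcal D\in\mathcal A$ is nonzero at $z_0$. Put $\mathcal D=1$ if $\rho=0$.

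For $k\in\{0,\dots,m\}\setminus E$, let $\mathcal Y_kg$ be this minor bordered by the row $g$ and the column $k$. Then $\mathcal Y_k$ is a vector field, equal to $\mathcal D\mathcal X_k$ plus a combination of the $\mathcal X_j$, $j\in E$, with coefficients in $\mathcal A$. By (5), adding column $0$ does not raise the rank at $z_0$. Hence $\mathcal Y_k\mathcal I\subseteq\mathcal I$. Near $z_0$, put

$$
\mathcal Y=\mathcal D^{-1}\Big(\mathcal Y_0+\sum_{k\ge1,\ k\notin E}u_k^0\mathcal Y_k\Big)=\mathcal X_0+\sum_{j=1}^m\alpha_j(z)\mathcal X_j .
$$

Since $\mathcal Yg_1=\dots=\mathcal Yg_\rho=0$, comparison with (5) gives $\alpha(z_0)=u^0$.

The ideal of smooth germs generated by $\mathcal I$ is invariant under $\mathcal Y$, and its elements vanish at $z_0$. The integral curve of $\mathcal Y$ through $z_0$ is thus an extremal with smooth input, along which all $H_i$ and $H_{ij}$ vanish to infinite order at $t=0$.

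Since $x_0\notin\Delta$, some $f_k(x_0)$ with $k\ge1$ is linearly independent of $\dot x(0)=F(x_0,u^0)$. Since $m\ge2$, we can fix $l\in\{1,\dots,m\}$ with $l\ne k$.

**Nonconstant extremals: dimension count.** Consider the derivatives at $t=0$, of orders $0,\dots,2n$, of $H_1,\dots,H_m$ and $H_{kl}$. These are $(m+1)(2n+1)$ polynomials in the jet of order $2n+1$ of the fields, the unit covector $p(0)$, and $u(0),\dots,u^{(2n-1)}(0)$. We claim that their differential with respect to the jet is onto wherever $\dot x(0)$ and $f_k(x_0)$ are independent.

Choose smooth functions $\hat t$ and $\psi$ near $x_0$ with

$$
\hat t(x(t))=t,\qquad \psi(x(t))=0,\qquad (D\psi\,f_k)(x_0)=1,
$$

and a vector $e$ with $p(0)e=1$. Vary $f_i$ in the direction $\varphi e$, and vary $f_0$ in the direction $-u_i(\hat t)\varphi e$. The curve $x(t)$ remains a trajectory, and $D_xF$ along it changes by $-\dot u_i(t)\,\varphi(x(t))\,e\,D\hat t$. For $0\le a\le2n$ we use two choices of $\varphi$.

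- For $\varphi=\hat t^{\,a}$, the variation of $p$ is $O(t^{a+1})$. The variation of $H_j$ is therefore $\delta_{ij}t^a+O(t^{a+1})$.
- For $i=l$ and $\varphi=\hat t^{\,a}\psi$, the covector $p$ and all $H_j$ are unchanged. The variation of $H_{kl}$ is $t^a+O(t^{a+1})$.

These variations form a triangular system, which proves the claim. After eliminating $p(0)$ and the input derivatives, the jets at which all the polynomials can vanish have codimension at least

$$
(m+1)(2n+1)-(n-1)-2nm=n+m+2>n .
$$

There are finitely many choices of $k$ and $l$.

**Constant extremals.** Suppose that $x(t)\equiv x_0$. Then $f_0(x_0)$ lies in the span of $f_1(x_0),\dots,f_m(x_0)$. Let $\rho$ be the dimension of this span. Since $p$ annihilates it, $\rho<n$.

Suppose first that $\rho=m$. This imposes $n-m$ conditions on the values of the fields, and the input is a uniquely determined constant. Put $A=D_xF$ and $b=[f_1,f_2](x_0)$. For fixed values of the fields, $(A,b)$ is a surjective linear function of their first derivatives.

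The span of the covectors $p(t)=p(0)e^{-At}$ is invariant under $A$ and annihilates $f_1,\dots,f_m,b$. So $A$ has a left eigenvector, possibly complex, that annihilates these vectors. For a real eigenvalue, this gives $n+1$ conditions on $(A,b)$, with $n-m$ parameters for the eigenvalue and the direction of the eigenvector. For a nonreal eigenvalue, both numbers double. The total codimension is at least $(n-m)+(m+1)=n+1$.

Now suppose that $\rho<m$. The values of the fields then lie in a set of codimension $(n-\rho)(m+1-\rho)\ge2(n-\rho)$. Differentiating $H_j=0$ gives $p[f_0,f_j]=0$. Let $g=f_0+\sum_jc_jf_j$, where $c$ is the vector of least norm with $g(x_0)=0$. At $x_0$ we have

$$
0=p[g,f_j]=-p\,Dg\,f_j\qquad(1\le j\le m).
$$

These are $\rho$ independent conditions on $Df_0(x_0)$, and the direction of $p$ has $n-\rho-1$ parameters. The total codimension is at least $2(n-\rho)+\rho-(n-\rho-1)=n+1$. ∎

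### Proof of Proposition 3.6

Write $x=(x_1,\xi)$ and $\xi=(x_2,z)$, with $z\in\mathbb R^{n-2}$. Let $W=[-1,1]^n\times[-1,1]$ and $\epsilon=1/8$. Consider any system that is $\delta$-close, in $C^3$ on $[-3,3]^n$, to

$$
\dot x_1=u,\qquad \dot x_2=x_2+x_1^2,\qquad \dot z=-z ,
$$

where $\delta$ is small. A change of coordinates close to the identity makes $f_1=e_1$ on $\Omega=[-2,2]^n$. Then $\dot\xi=g(x_1,\xi)$ does not involve $u$, and $g$ is $O(\delta)$-close in $C^2$ to $(x_2+x_1^2,-z)$.

Near the origin, $g=0$ is a curve parametrized by $x_1$. Along it, $D_\xi g$ has a simple eigenvalue $\lambda=1+O(\delta)$, with a continuous left eigenvector $\pi=(1,0)+O(\delta)$. The function $\pi\,\partial_{x_1}g=2x_1+O(\delta)$ changes sign, so it vanishes at a point $x^*=O(\delta)$ of the curve. A constant input $u^*=O(\delta)$ makes $x^*$ an equilibrium.

Move $x^*$ to the origin, fix $\pi$ and $\lambda$ at this point, and put $b=\pi\xi-|z|^2$. Taylor's formula gives, on $\Omega$ and for every input,

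$$
\dot b=\lambda\,\pi\xi+x_1^2+2|z|^2+O(\delta)|x|^2 .
$$

On $\Omega$ we also have $|x|^2\le C(x_1^2+|z|^2+|\pi\xi|)$. Hence $\dot b\ge b/2$ wherever $b\ge0$. A state with $b>0$ must therefore leave $\Omega$ within a time that does not depend on the input.

Suppose that a finite $\epsilon$-model exists. Take states $x^k\to x^*$ with $b(x^k)>0$. After passing to a subsequence, all of them are related to one state $q$. Under the input $u^*$, the trajectory from $x^k$ stays within $1/2$ of $x^*$ for a time that tends to infinity with $k$.

By condition 1 of Definition 2.4, the model follows this trajectory from $q$. By condition 2, the plant follows the model from $x^1$. Thus there are trajectories from $x^1$ that stay in $\Omega$ for arbitrarily long times. This is a contradiction. ∎

### Proof of Theorem 5.1

We use the following result of Chatterjee and Doyen [5]. Consider a finite game with integer weights. If a player can enforce a parity condition while keeping all partial sums of the weights above a fixed constant, then the player can do so, for some constant, with a finite-memory strategy. Such a strategy can be computed from the game.

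**The game.** Let $X_q\ni x_0$ be an $\eta$-net of $K^r$. The *cell* of $q$ is the set of points of $K^r$ within $\eta$ of $q$. A mode is *allowed* at $q$ if all its solutions from this cell, with inputs in $U_0$, stay in $K^r$ on $[0,\tau]$.

At $q$, the controller chooses an allowed mode, and loses if there is none. The opponent chooses the label of a point in the cell of $q$, and a state $q'$ whose cell contains the endpoint of one of these segments. A deterministic parity automaton for $\Psi$ reads the labels.

Let $c$ be the infimum of the supply over the segments of this mode, with inputs in $U_0$, from the cell of $q$ to the cell of $q'$. The weight of the move is an integer multiple of $\eta$ in

$$
[\,c+C_1\eta,\ c+(C_1+1)\eta\,],
$$

where $C_1$ is fixed below.

**The controller wins.** We run the given controller on a virtual plant trajectory whose samples are exactly the game positions $q_k$.

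At $q_k$, choose the mode that the given controller prescribes. All solutions from $q_k$ in this mode, with inputs in $U_0$, stay in $K$. By Gronwall's inequality, the mode is allowed when $\eta$ is small.

After the opponent chooses $q_{k+1}$, take a segment between the two cells with supply at most $c+\eta$. Proposition 3.3, on the window $K^r\times U_0$, turns it into a segment from $q_k$ to $q_{k+1}$. Its supply is at most $c+C_1\eta$, for a constant $C_1$ that does not depend on $\eta$. Its input lies in $U_0^r$ when $\eta$ is small. Append this segment to the virtual trajectory.

The virtual trajectory is a closed-loop trajectory of the given controller. The partial sums of the weights are therefore at least $-B$. Since $\eta\le r$, the chosen labels form a word of $\Psi$. By [5], there is a finite-memory winning strategy.

**Refinement.** Apply this strategy to the plant, using the true label and the nearest net point at each sampling time. Every closed-loop trajectory with inputs in $U_0$ gives a play that follows the strategy. It therefore stays in $K^r$ and satisfies $\Psi$.

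The plays that follow the strategy are the paths of a finite graph. This graph has no reachable cycle of negative weight, so the weights of all its reachable paths are bounded below by one constant. The true supply in each period is at least the weight minus $(C_1+1)\eta$. Incomplete periods at the two ends of $[t_0,t_1]$ contribute a bounded amount. The claimed inequality follows with $C=(C_1+1)/\tau$. ∎
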